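# Optimal specification tests of quantile curves for nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how well a fully specified quantile curve can be tested when the temporal dependence is unknown. Suppose that the departure from the null curve has Hölder smoothness $s>0$, that the marginal distribution functions grow linearly near the quantile, and that the exceedance indicators are strongly mixing at rate $k^{-\gamma}$, $\gamma>0$. The minimax rate of testing in $\mathcal L^2$ is shown to be $n^{-1/\nu}$, where
$$\nu=\max\Big\{2+\frac1{2s},\ \ 1+\frac1\gamma+\frac1{2s},\ \ \frac1s+\frac1\gamma+\frac1{2+\gamma},\ \ \frac{2+2\gamma}{\gamma(2s+1)}\Big\},$$
with a logarithmic correction at $\gamma=1$. All four regimes occur. The exact maximin power is also found when $\gamma>1$, the departure has integer Sobolev smoothness $s\ge2$, and the density and long-run variance vary continuously in time. A self-normalized test attains it. No test improves on it over slowly shrinking neighborhoods of any given such series with a Lipschitz density.

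## 1. Introduction

A nonparametric specification test is judged by the smallest departures that it can detect. For independent data and for Gaussian white noise these are well understood; see Ermakov (1990), Ingster (1993), Fan, Zhang and Zhang (2001) and Horowitz and Spokoiny (2002). In white noise, a departure with $s$ derivatives is detectable in $\mathcal L^2$ at the rate $n^{-2s/(4s+1)}$, and over Sobolev balls the best power on that scale is known exactly.

This paper studies the same question for a quantile curve of a dependent, nonstationary series. One observes
$$X_i=Q(t_i)+e_i,\qquad t_i=i/n,\quad \mathbb P(e_i\le0)=\alpha,\quad i=1,\dots,n,\tag{1}$$
where $\alpha\in(0,1)$ is fixed. The law of $(e_i)$ is unknown and may depend on $n$. The leading example is the locally stationary process of Zhou and Wu (2009),
$$X_i=G(t_i,\mathcal F_i),\qquad \mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i),\tag{2}$$
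with i.i.d. $\varepsilon_i$.

The motivation comes from Zhou (2010), who tested trends in climate extremes under (2). For twice differentiable curves and geometrically decaying dependence, Zhou's integrated squared difference test detects departures of order $n^{-4/9}$. That rate is optimal because it is optimal for independent normal data. Remark 1 of that paper concludes that weak dependence does not slow the rate, and states without proof that long memory does. This leaves open where the boundary lies, what the rate is beyond it, and what the best power is at a dependent process. These questions matter for climate records, where a long natural spell can resemble a trend.

Later work includes specification tests for nonstationary regression [Zhou (2014)], tests under long-range dependence [Gao, Wang and Yin (2013)], bands for long-memory quantile curves [Wu and Zhou (2018)] and comparisons of quantile curves [Dhar and Wu (2020)]. Rates of estimation under strong dependence are studied by Hall and Hart (1990) and Deb and Mukherjee (2024). We know of no earlier minimax rate for this testing problem as a function of the mixing rate, and of no power envelope at a general dependent process.

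We obtain the minimax rate for every smoothness $s$ and every polynomial mixing rate $\gamma$. For $s=2$ it is $n^{-4/9}$ exactly when $\gamma>1$, and it is $n^{-4\gamma/(4+5\gamma)}$ when $\gamma<1$. For $s<3/4$, even summable mixing coefficients can slow the rate. When $\gamma>1$, $s\ge2$ is an integer, and the long-run variance $\sigma^2(t)$ and the density at the quantile $f(t)$ are continuous, the maximin power over Sobolev balls depends on the process only through $\int_0^1\sigma^4/f^4$.

The bound on the power follows from a comparison with white noise that applies to every bounded loss. Related comparisons are due to Brown and Low (1996), Grama and Nussbaum (2002) and Cai and Zhou (2009) for independent errors, and to Butucea, Meister and Rohde (2024) for the spectrum of a locally stationary Gaussian process. Our proofs use the coupling and Fuk–Nagaev method of Rio (2017), the random-sign prior of Ingster (1993), and the prior and weights of Ermakov (1990). They also use the product device of McLeish (1974) and the truncation of signed kernels in Lou, Bresler and Pananjady (2024).

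Section 2 introduces the testing problem and the dependence measure. Section 3 states the main results, Section 4 describes the tests, and Section 5 contains the proofs.

## 2. Preliminaries

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $\mathcal L^2$ and supremum norms on $[0,1]$, $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. Let
$$\psi(x)=\alpha-I\{x\le0\},\qquad [x]_u=\max(-u,\min(x,u)),\qquad V_x=\sum_{1\le k\le x}k^{-\gamma},$$
and $x^\pm=\max(\pm x,0)$. The standard normal density, distribution function and quantiles are $\phi$, $\Phi$ and $z_p$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$.

### 2.1. The testing problem

The Hölder ball $\Sigma(s,L)$ consists of the functions $h$ with $\|h\|_\infty\le L$ and $|h^{(k)}(t)-h^{(k)}(t')|\le L|t-t'|^{s-k}$, where $k=\lceil s\rceil-1$. For an integer $s$, the Sobolev ball $\mathcal S(s,L)$ is defined by $\|h\|\le L$ and $\|h^{(s)}\|\le L$. Given a curve $Q^o$, put $h=Q-Q^o$. With $\mathcal H$ one of these balls, we test
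$$H_0:h=0\qquad\text{against}\qquad H_a:h\in\mathcal H,\ \|h\|\ge\rho.\tag{3}$$

### 2.2. The dependence measure

For thresholds $x_1,\dots,x_n$, let $J_i=I\{e_i\le x_i\}$. Define
$$\vartheta(k)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,$$
where the supremum is over all thresholds, all $l$, all $E\in\sigma(J_i:i\le l)$ and all $E'\in\sigma(J_i:i\ge l+k)$.

This is at most the strong mixing coefficient of $(X_i)$, and hence at most its coefficient of absolute regularity. It also covers (2) when the system $I\{G(t,\mathcal F_i)\le x\}$ is uniformly geometric moment contracting, as required in Theorem 4 of Zhou (2010). In that case, resampling the innovations up to time $l$ changes $J_{l+j}$ with probability $O(\chi^j)$ for some $\chi<1$. Summing over $j\ge k$ gives $\vartheta(k)=O(\chi^k)$.

## 3. Main results

### 3.1. Assumptions

Let $F_i$ be the distribution function of $e_i$, and let $f$ and $\sigma$ be positive continuous functions on $[0,1]$.

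- **(A1)** $\vartheta(k)\le Ak^{-\gamma}$ for all $k\ge1$.
- **(A2)** $A^{-1}\min(|x|,1)\le|F_i(x)-\alpha|\le A|x|$ for all $i$ and $x$.
- **(A3)** $|F_i(x)-\alpha-f(t_i)x|\le\eta|x|+Ax^2$ for all $i$ and $x$.
- **(A4)** $|\sum_{j=1}^n\operatorname{cov}(\psi(e_i),\psi(e_j))-\sigma^2(t_i)|\le\eta$ for $\log n\le i\le n-\log n$.

The rate theorem uses only (A1) and (A2), which require neither moments nor continuity in time. Conditions (A3) and (A4) identify $f$ as the density at the quantile and $\sigma^2$ as the long-run variance, up to a tolerance $\eta$. Put $v=\sigma/f$.

A sequence of error arrays $e^0$ is called *regular* if it has two properties. First, it satisfies (A1) with $\gamma>1$ and (A4) with $\eta\to0$. Second, $e_i^0$ has density $f(t_i,\cdot)$, where $f(t,x)$ is Lipschitz on $[0,1]\times\mathbb R$ and $f(t)=f(t,0)>0$. The errors of (2) are regular under conditions (A1)–(A3) of Zhou (2010), provided that $Q$ is Lipschitz and the indicators contract as in Section 2.2.

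### 3.2. The minimax rate

Define
$$\nu_1=2+\frac1{2s},\quad \nu_2=1+\frac1\gamma+\frac1{2s},\quad \nu_3=\frac1s+\frac1\gamma+\frac1{2+\gamma},\quad \nu_4=\frac{2+2\gamma}{\gamma(2s+1)},$$
and $\nu=\max_j\nu_j$. Let $\rho_n=n^{-1/\nu}$ if $\gamma\ne1$, and $\rho_n=\max\{n^{-1/\nu},(n/\log n)^{-1/\nu_1}\}$ if $\gamma=1$.

For a test of (3) with $\mathcal H=\Sigma(s,L)$, add its largest type I and type II error probabilities over all errors satisfying (A1) and (A2). Let $\mathcal R_n(\rho)$ be the infimum of this sum over all tests.

**Theorem 1.** *Let $s,\gamma,L>0$ and $A\ge A_0$, where $A_0$ depends only on $\alpha$ and $\gamma$. For every $\delta>0$ there are $c,C>0$ such that*
$$\limsup_n\mathcal R_n(C\rho_n)\le\delta,\qquad \liminf_n\mathcal R_n(c\rho_n)\ge1-\delta .$$
*The lower bound persists if the null errors must be strictly stationary and all series must be absolutely regular with coefficients at most $Ak^{-\gamma}$. For $s\ge1$, it persists if, in addition, $X_i-Q^o(t_i)$ must have the form (2), with a Lipschitz density and $\mathbb E|G(t,\mathcal F_0)-G(t',\mathcal F_0)|\le C|t-t'|$.*

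Comparing the exponents gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the minimax rate equals $n^{-2s/(4s+1)}$ if and only if*
$$\gamma>1\quad\text{and}\quad\frac1{2s}+\frac1\gamma+\frac1{2+\gamma}\le2 .$$
*For $s=2$, the rate is $n^{-4/9}$ if $\gamma>1$, $(n/\log n)^{-4/9}$ if $\gamma=1$, and $n^{-4\gamma/(4+5\gamma)}$ if $\gamma<1$.*

**Remark 1.** The exponents $\nu_1,\dots,\nu_4$ are the strict maximum at $(s,\gamma)=(2,2)$, $(2,\frac12)$, $(\frac13,2)$ and $(\frac14,\frac1{20})$, respectively. The last three have different causes.

- A shift of size $\rho$ in the quantile can be carried by rare spells of length $\rho^{-1/\gamma}$. Little is then learned until two spells fall within one oscillation of $h$. This gives $\nu_2$.
- Stationary noise can itself produce nearby pairs of spells of equal sign. This gives $\nu_3$.
- The noise can occasionally reproduce an entire bump of $h$. This gives $\nu_4$.

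### 3.3. An information bound

Fix a regular $e^0$. Let $\mathcal N_n(\eta)$ be the set of series (1) with the following properties.

- The errors satisfy (A1)–(A4) with the $\gamma$, $f$ and $\sigma$ of $e^0$. Here $A$ is a sufficiently large constant that depends only on $e^0$.
- Every window of at most $1/\eta$ consecutive values of $X_i-Q^o(t_i)$ has a law within $\eta$, in total variation, of the same window of $e^0$.

Consider also the white noise model
$$dY(t)=h(t)\,dt+n^{-1/2}w(t)\,d\mathbb B(t),\qquad0\le t\le1,\tag{4}$$
where $\mathbb B$ is a standard Brownian motion.

**Theorem 2.** *Let $e^0$ be regular, $1/2<s\le1$, $\eta>0$ and $\delta_n=o(n^{-1/4})$. Let $w$ be continuous with $0<w<v$. For large $n$ and each $h\in\Sigma(s,L)$ with $\|h\|_\infty\le\delta_n$, there is a series in $\mathcal N_n(\eta)$ with quantile curve $Q^o+h$ such that the following holds. A single Markov kernel, not depending on $h$, transforms (4) into this series with total variation error tending to zero uniformly in $h$.*

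Thus, for bounded losses, every local lower bound in (4) is a lower bound for the time series. This holds even though $f$ and $\sigma$ are known and the short-window laws are known up to $\eta$.

### 3.4. The power envelope

Let $s\ge2$ be an integer, $\lambda>0$ and $\beta\in(0,1)$. Consider (3) with $\mathcal H=\mathcal S(s,L)$ and $\rho=\lambda n^{-2s/(4s+1)}$. Define $\Delta>0$ by
$$\Delta^2=\frac{\pi(2s+1)\,\lambda^{4+1/s}}{(4s+1)^{1+1/(2s)}\,L^{1/s}\int_0^1v^4(t)\,dt}.$$

**Theorem 3.** *(i) Assume (A1)–(A4) with $\gamma>1$ and $\eta=\eta_n\to0$. The test of Section 4.2 has size $\beta+o(1)$ and power at least $\Phi(\Delta-z_{1-\beta})-o(1)$, uniformly over these errors and over $H_a$.*

*(ii) Let $e^0$ be regular. There is a sequence $\eta_n\to0$ with the following property. If a sequence of tests has size at most $\beta+o(1)$ over $\mathcal N_n(\eta_n)$, then its minimal power over the alternatives in $\mathcal N_n(\eta_n)$ is at most $\Phi(\Delta-z_{1-\beta})+o(1)$.*

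**Remark 2.** The optimal test needs no knowledge of $A$, $\gamma$, $f$ or $\sigma$. On the scale of the curve it weights all times equally, in contrast with the weight $f^2/\sigma^2$ that Zhou (2010) suggested for ease of simulation.

**Remark 3.** The null curve is fully specified throughout, and the tests are tuned to the smoothness. The neighborhoods in Theorems 2 and 3 contain general arrays (1), which need not have the exact form (2).

## 4. Implementation

Both tests use the signs $\psi_i=\psi(X_i-Q^o(t_i))$. Their tuning is chosen for the asymptotic theory, and no finite-sample performance is claimed.

### 4.1. A clipped product test

Given $K$, divide $(0,1]$ into $K$ equal bins and put $m=\lfloor n/(4K)\rfloor$. Among the indices with $t_i$ in bin $b$, let $\bar\psi_b$ and $\bar\psi_b'$ be the averages of $\psi_i$ over the second and fourth runs of $m$ indices.

1. Take $K=\lceil\rho_n^{-1/s}\rceil$ and $u=\rho_n\min(K^{1/2},m^{\gamma/2})$. Compute
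$$T=K^{-1}\sum_{b=1}^K[\bar\psi_b]_u[\bar\psi_b']_u .$$
2. If $s\ge1/2$, put $T'=0$. Otherwise let $H^*=\rho_n^{2s/(2s+1)}$, and let $H$ run over those numbers $2^{-j}H^*$, $j\ge0$, that are at least $u$. Using $K_H=\lceil(2L/H)^{1/s}\rceil$ bins, let $\hat p_H$ be the fraction of bins in which both averages are at least $H/(4A)$ in absolute value. Put $T'=\sum_HH^2\hat p_H$.
3. For a threshold $B\ge1$, reject if $\max(T,T')>B\rho_n^2$.

### 4.2. A self-normalized test

Let $s$, $L$ and $\rho$ be as in Section 3.4.

1. Divide $(0,1]$ into $N=\lceil n^{1/4}\rceil$ equal cells. In cell $j$, skip $r=\lceil n^{3/4}/\log n\rceil$ indices. Let $\xi_j=\ell^{-1/2}\sum\psi_i$, where the sum is over the next $\ell=\lfloor n/N\rfloor-r$ indices.
2. Divide $(0,1]$ into $\lceil\log n\rceil$ equal intervals. On each, let $\hat f$ be the fraction of the residuals $X_i-Q^o(t_i)$ lying in $(-n^{-1/8},n^{-1/8}]$, divided by $2n^{-1/8}$. Put $y_j=\xi_j/\hat f(j/N)$.
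3. Let $W^{2s}=(4s+1)L^2/\rho^2$, and let $D$ be the $(N-s)\times N$ matrix of $s$th differences. Put $M=(I-(N/W)^{2s}D^\top D)^+$, taking positive parts of the eigenvalues. Compute
$$\mathcal T=\sum_{j\ne k}M_{jk}y_jy_k\Big/\Big(2\sum_{j\ne k}M_{jk}^2y_j^2y_k^2\Big)^{1/2}.$$
Any ratio with a zero denominator is read as zero.
4. Reject if $\mathcal T>z_{1-\beta}$, or if the test of Section 4.1 with $B=\log\log n$ rejects. Here $\rho_n=n^{-2s/(4s+1)}$ and $u=\rho_nK^{1/2}$ for large $n$, so $A$ and $\gamma$ do not enter.

## 5. Proofs

We take $Q^o=0$ and $n$ large.

We use the conditional quantile coupling [Rio (2017), Chapter 5]. Let $U$ take values in an interval of length $d$, and let $\mathcal A$ be a $\sigma$-field. On a richer space there is a copy $U^*$ of $U$, independent of $\mathcal A$, with
$$\mathbb E|U-U^*|=\int\mathbb E|\mathbb P(U\le x\mid\mathcal A)-\mathbb P(U\le x)|\,dx .$$
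Apply this successively to functions $U_j$ of blocks of signs separated by gaps of at least $k$. This gives mutually independent copies with
$$\mathbb E|U_j-U_j^*|\le2d\,\vartheta(k).\tag{5}$$

**Lemma 1.** *Assume (A1), and let $S$ be the centered sum of $m$ consecutive signs.*

*(a) For every integer $q\ge1$, $S=S_1+S_2+S_3$ with $\mathbb E|S_3|\le Cmq^{-\gamma}$. Each of $S_1$ and $S_2$ is a sum of independent centered variables bounded by $q$, and has variance at most $CmV_q$.*

*(b) For fixed $\theta>1/2$ and $c>0$, $\mathbb P(|S|\ge x)\le Cmx^{-1-\gamma}$ whenever $x\ge cm^\theta$.*

*(c) If $2<p<1+\gamma$, then $\mathbb E|S|^p\le Cm^{p/2}$.*

*Proof.* Split the sum into blocks of length $q$, the last possibly shorter. A block of length $q'\le q$ has variance at most $Cq'V_q$. Applying (5) to the odd blocks and to the even blocks gives (a).

Fix $R\ge1$ and take $q=\lfloor x/(3R)\rfloor$. Bennett's inequality gives $\mathbb P(|S_1|\ge Rq)\le C(mV_q/q^2)^R$, and likewise for $S_2$. With Markov's inequality for $S_3$, we obtain
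$$\mathbb P(|S|\ge x)\le C_R\{(mV_x/x^2)^R+mx^{-1-\gamma}\}.$$
This bound is trivial if $q=0$. For $\gamma<1$, part (b) follows with $R=1$. For $\gamma\ge1$ we may assume $x\le m$, and a large $R$ makes the first term $O(m^{-\gamma})$, which gives (b). Integrating over $x\ge m^{1/2}$ with $R>p/2$ gives (c). ∎

**Lemma 2.** *(a) If $h\in\Sigma(s,L)$ and $\|h\|\ge x\rho$ with $x\ge1$, then*
$$\int\min(|h|,\rho^{2s/(2s+1)})^2\ge cx^{2/(2s+1)}\rho^2 .$$

*(b) Let $h$ belong to $\Sigma(s,L)$ or $\mathcal S(s,L)$, and take a large number $K$ of equal closed bins. Suppose that $|\omega_b|,|\omega_b'|\le C\min(\sup|h|,u)$ on every bin $b$. Suppose also that $\omega_b\omega_b'\ge c\min(\inf|h|,u)^2$ on every bin where $h$ has no zero. Then there is $\mathcal E\ge\int\min(|h|,u)^2$ such that*
$$K^{-1}\sum_b\omega_b\omega_b'\ge c\mathcal E-CK^{-2s},\qquad K^{-1}\sum_b(\omega_b^2+\omega_b'^2)\le C\mathcal E .$$

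*Proof.* Let $d=\lceil s\rceil$, let $P\ne0$ be a polynomial of degree at most $d$, and let $\epsilon<1$. The set $\{t\in I:|P(t)|\le\epsilon\sup_I|P|\}$ consists of at most $d$ intervals. By the Remez inequality, their total length is at most $4\epsilon^{1/d}|I|$.

(a) Write $\|h\|_\infty=H=y\rho^{2s/(2s+1)}$. The claim is clear if $y\le1$. Otherwise the integral is at least $x^2y^{-2}\rho^2$. A Taylor expansion at the maximum of $|h|$ and the Remez inequality show that $|h|\ge cH$ on a set of measure $cH^{1/s}$. Hence the integral is also at least $cy^{1/s}\rho^2$. The larger of these two bounds gives (a).

(b) Group the bins into intervals $I$ of between $J$ and $2J$ bins, where $J\ge32$ is a large constant. Let $H_I=\sup_I|h|$ and $\mathcal E=\sum_I|I|\min(H_I,u)^2$. The second inequality is immediate.

On $I$, the function $h$ is within $r_I$ of a Taylor polynomial, where $\sum_I|I|r_I^2\le CK^{-2s}$. Suppose that $r_I<J^{-d}H_I/4$. Taking $\epsilon=J^{-d}$ shows that at most $8+2d$ bins of $I$ contain a zero of $h$. Taking $\epsilon=32^{-d}$ shows that $|h|\ge32^{-d}H_I/4$ on all but $J/4+2d$ bins. For $J$ large, the sum of $\omega_b\omega_b'$ over $I$ is therefore at least $cJ\min(H_I,u)^2$.

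On the remaining intervals $H_I\le Cr_I$. They contribute $O(K^{-2s})$ both to the average and to $\mathcal E$. ∎

Put $V=V_{\rho_n^{-1/\gamma}}$. The definition of $\rho_n$ gives
$$n\rho_n^{2+1/(2s)}\ge cV,\qquad n\rho_n^{\nu_3}\ge1,\qquad n\rho_n^{\nu_4}\ge1,\tag{6}$$
and in at least one of these inequalities the two sides have the same order.

**Proposition 1.** *Assume (A1) and (A2). Let $\mathcal H=\Sigma(s,L)$, or let $\mathcal H=\mathcal S(s,L)$ with $s\ge2$ and $\gamma>1$. The test of Section 4.1 has size at most $C/B$. If $h\in\mathcal H$ and $\|h\|\ge CB^{s+1/2}\rho_n$, its type II error is at most $CB^{-1/2}+o(1)$.*

*Proof.* Write $\rho=\rho_n$ and $\theta=(2+\gamma)/(2+2\gamma)\in(1/2,1)$. By (6), $V/m\le CK^{1/2}\rho^2$ and $m^\theta\ge c\rho^{-1/\gamma}$. Since $1+\gamma/2=(1+\gamma)\theta$, it follows that
$$mu\ge cm^\theta\ge c\rho^{-1/\gamma}\quad\text{and}\quad u\ge c\rho^{1/(2+\gamma)}\qquad\text{if }u=\rho m^{\gamma/2}.\tag{7}$$
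For either value of $u$, the ratio $\rho/u$ tends to zero polynomially in $n$.

*Step 1: one clipped average.* Let $\bar\psi$ be one of the averages, with mean $\mu$. Lemma 1(a) with $q=\lceil\rho^{-1/\gamma}\rceil$ gives $\bar\psi-\mu=\zeta+\zeta'$, where $\mathbb E\zeta^2\le CK^{1/2}\rho^2$ and $\mathbb E|\zeta'|\le C\rho$. Since $|[\bar\psi]_u-[\mu]_u|\le|\zeta|+\min(|\zeta'|,2u)$,
$$\operatorname{var}[\bar\psi]_u\le C(K^{1/2}\rho^2+u\rho)\le CK^{1/2}\rho^2.\tag{8}$$

Moreover, $\mathbb E(|\bar\psi-\mu|-u/2)^+\le C\rho$. Indeed, if $u=\rho K^{1/2}$, this expectation is at most $\mathbb E|\zeta'|+\mathbb E\zeta^2/u$. Otherwise Lemma 1(b) and (7) bound it by $C(mu)^{-\gamma}\le C\rho$.

The map $x\mapsto\mathbb E[x+\bar\psi-\mu]_u$ is thus within $C\rho$ of $x$ for $|x|\le u/2$. It is also nondecreasing, 1-Lipschitz and bounded by $u$. Hence $\mathbb E[\bar\psi]_u=\omega+O(\rho)$, where $\omega$ has the sign of $\mu$ and
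$$\min(|\mu|,u/2)\le|\omega|\le\min(|\mu|,u).$$

*Step 2: the statistic $T$.* By (A2), $\mathbb E\psi_i$ has the sign of $h(t_i)$ and a comparable absolute value. So the numbers $\omega_b,\omega_b'$ from Step 1 satisfy the conditions of Lemma 2(b).

Let $T^*$ be formed from independent copies of the clipped averages. By (5), $\mathbb E|T-T^*|\le Cu^2m^{-\gamma}\le C\rho^2$. Lemma 2(b) and (8) give
$$\mathbb ET^*\ge c\mathcal E-C\rho^2,\qquad\operatorname{var}T^*\le C(\rho^4+\rho^2\mathcal E).$$
Under $H_0$, all the $\omega_b$ and $\omega_b'$ vanish, so $\mathbb E|T|\le C\rho^2$. If $\mathcal E\ge C_1B\rho^2$ with $C_1$ large, then $\mathbb P(T\le B\rho^2)\le CB^{-1/2}$.

Suppose that $u>H^*=\rho^{2s/(2s+1)}$, which by (7) is the case whenever $s\ge1/2$. Then $T'=0$, and Lemma 2(a) completes the proof for $\Sigma(s,L)$. For the Sobolev ball, apply Lemma 2(a) with $\mathcal S(s,L)\subset\Sigma(s-1/2,CL)$, noting that $u\ge\rho^{1-1/(2s)}$.

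*Step 3: the statistic $T'$.* It remains to treat $u\le H^*$. Then $s<1/2$ and $u=\rho m^{\gamma/2}$. The run length for $K_H$ bins satisfies $m_H\asymp nH^{1/s}\ge cm$, so (7) gives $m_HH\ge cm_H^\theta$. By Lemma 1(b), an average differs from its mean by $H/(4A)$ or more with probability at most
$$p_H=Cm_H^{-\gamma}H^{-1-\gamma}\le C(\rho/H)(u/H)^\gamma .$$
Under $H_0$, therefore,
$$\mathbb ET'\le\sum_HH^2(p_H^2+Am_H^{-\gamma})\le C\rho^2+Cn^{-\gamma}\sum_HH^{2-\gamma/s}.$$
If $2s>\gamma$, the last sum is dominated by $H=H^*$, and the last term is $O(\rho^2)$ by the third inequality in (6). If $2s\le\gamma$, the last term is at most $C\rho^2(\rho/u)^{\gamma/s}\log n=o(\rho^2)$. This proves the bound on the size.

Under $H_a$, call a bin of level $H$ active if $|h|\ge H$ somewhere in it. Then $|h|\ge H/2$ throughout the bin, so it is counted with probability at least $1-2p_H$. Let $\mathcal E'$ be the sum of $H^2/K_H$ over all active bins of all levels. Markov's inequality gives $\mathbb P(T'<\mathcal E'/2)\le C\rho/u$. Finally,
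$$\int\min(|h|,H^*)^2\le4\mathcal E+4\mathcal E'.$$
By Lemma 2(a), one of $\mathcal E$ and $\mathcal E'$ exceeds $C_1B\rho^2$, and the result follows. ∎

**Proof of Theorem 1.** Proposition 1 gives the upper bound. The lower bounds share one construction.

*Step 1: a spell model.* Each $a\in\mathbb Z$ starts a spell covering $a,\dots,a+\Lambda_a-1$, where the $\Lambda_a\in\{1,\dots,\ell\}$ are i.i.d. Time $i$ is governed by the longest spell that covers it, with ties going to the latest start. Write $\Lambda^*$ for the length of that spell. Choose $\tau\ge0$ with $\mathbb E\tau(\Lambda^*)=1$.

Let $g$ be a function with $\tau|g|\le\min(\alpha,1-\alpha)$. Using independent uniform variables $U_a$, declare spell $a$ negative if
$$U_a\le\alpha-\tau(\Lambda_a)g(a/n),\tag{9}$$
and positive otherwise. Given the spells, draw the $X_i$ independently as follows.

- With probability $1/2$, use a fixed compactly supported Lipschitz density that has $\alpha$-quantile zero and equals 1 near zero.
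- Otherwise, use a fixed Lipschitz density supported in $[1,2]$ or in $[-2,-1]$, according to the sign of the governing spell.

For small $|x|$,
$$\mathbb P(X_i\le x)=\alpha+\{x-h(t_i)\}/2,\qquad h(t)=\sum_{k=0}^{\ell-1}\pi_k\,g(t-k/n).$$
Here $\pi_k=\mathbb E[\tau(\Lambda_{-k});\ \text{spell}-k\text{ governs time }0]$, and the $\pi_k$ sum to one. If $\|g\|_\infty$ is small, the quantile curve is therefore $h$, and (A2) holds.

A spell starting at or before $l$ reaches $l+k$ with probability at most $\mathbb E(\Lambda-k)^+$. Outside this event, $(X_i)_{i\ge l+k}$ can be computed from the later spells alone. The coefficient of absolute regularity is thus at most $2\mathbb E(\Lambda-k)^+$. In each case below, this is at most $C_\gamma k^{-\gamma}$.

Fix a nonzero smooth $\varphi$ supported in $(0,1)$ with $|\varphi|\le1$. We take
$$g(t)=\varrho\sum_{a\in\Pi}\epsilon_a\,\varphi\big((nt-a)/m\big),$$
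where the $\epsilon_a$ are independent symmetric signs and the points of $\Pi\subset\mathbb Z$ are at least $m$ apart. If $C_1n\varrho^{1/s}\le m\le n$ with $C_1$ large, then $g$ and $h$ lie in $\Sigma(s,L)$.

In Steps 2 and 3, set
$$\varrho=c_0\rho_n,\qquad m=\lceil C_1n\varrho^{1/s}\rceil,\qquad\ell=\lfloor c_1\varrho^{-1/\gamma}\rfloor .$$
In both steps $\tau\le C\ell^\gamma$, so a small fixed $c_1$ makes (9) legitimate. The constant $c_0$ is chosen last. By (6), $\ell/m\to0$, and hence $\|h-g\|_\infty=o(\varrho)$.

*Step 2: the first inequality in (6) is tight.* Let $\mathbb P(\Lambda>k)=(k+1)^{-1-\gamma}$ for $0\le k<\ell$. A spell longer than $k$ that starts in $[i-k,i]$ covers $i$. Hence $\mathbb P(\Lambda^*>k)\ge c(k+1)^{-\gamma}$ and $\mathbb E\Lambda^*\ge cV_\ell$. Also $\mathbb E\Lambda^2\le2V_\ell$. With $\tau(\Lambda)=\Lambda/\mathbb E\Lambda^*$, we get $\mathbb E\tau(\Lambda)^2\le C/V_\ell\le C/V$.

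Let $\Pi$ consist of the multiples of $m$ in $[0,n-m]$, so that $\|h\|\ge c\varrho$. Take $g=0$ as the null. The data are a randomization of the lengths and signs of the spells. For these, the chi-square divergence of the mixture over $(\epsilon_a)$ from the null satisfies
$$1+\chi^2=\mathbb E\prod_a\Big\{1+\frac{\mathbb E\tau(\Lambda)^2\,g(a/n)\tilde g(a/n)}{\alpha(1-\alpha)}\Big\}\le\cosh\Big(\frac{Cm\varrho^2}{V}\Big)^{n/m}\le\exp\Big(\frac{Cnm\varrho^4}{V^2}\Big),$$
where $\tilde g$ is an independent copy of $g$. The last exponent is at most $CC_1c_0^{4+1/s}$. A small $c_0$ gives the lower bound.

If $s\ge1$, then $\nu_3,\nu_4<\nu_2$, so this case always applies. To obtain the form (2), replace $g(a/n)$ by $g(t_i)$ in (9) when generating $X_i$. The quantile curve becomes $g$, the density is Lipschitz, and the mixing bound is unchanged. Moreover,
$$\mathbb E|G(t,\mathcal F_0)-G(t',\mathcal F_0)|\le C|g(t)-g(t')|.$$
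The replacement alters the sample with probability at most $C\,\mathbb E[\Lambda\tau(\Lambda)]\,\|g'\|_\infty\le C/C_1$. Choosing $C_1$ large proves the last assertion of the theorem.

*Step 3: the second inequality is tight.* Let $\Lambda=\ell$ with probability $\ell^{-1-\gamma}$, and $\Lambda=1$ otherwise. Put $\tau(1)=0$ and $\tau(\ell)=1/\mathbb P(\Lambda^*=\ell)$.

Mark the integers independently with probability $1/m$. Let $\Pi$ be the set of marks with no other mark within distance $m$. Then $(g(a/n))_{a\in\mathbb Z}$ is stationary, centered and $3m$-dependent. By Chebyshev's inequality, $\|h\|\ge c\varrho$ with probability tending to one. On that event, the conditional law of the series given $g$ is an alternative.

The unconditional law is stationary, has quantile zero and satisfies (A2). If it also satisfies the mixing bound, then a null law coincides with a mixture that puts mass $1-o(1)$ on alternatives, and $\mathcal R_n(c\varrho)\to1$.

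To check the mixing bound, fix $l$ and condition on all the lengths. Only the long spells depend on $g$. Hence the spells starting up to $l$ are conditionally independent of the later ones, unless long spells start in both $(l-3m,l]$ and $(l,l+3m]$. The conditional law of each side depends only on its own lengths. The coefficient at lag $k$ is therefore at most
$$2\mathbb E(\Lambda-k)^++(3m\ell^{-1-\gamma})^2,$$
and it vanishes for $k>3m+\ell$. Finally,
$$m^\gamma(3m\ell^{-1-\gamma})^2\le C(n\varrho^{\nu_3})^{2+\gamma}\le1$$
when $c_0$ is small. The coefficient is thus at most $C_\gamma k^{-\gamma}$.

*Step 4: the third inequality is tight.* Take $\Lambda\equiv1$, $\tau=1$, $m=\lfloor c_0n^{1/(1+\gamma)}\rfloor$ and $\varrho=\{m/(C_1n)\}^s$. Construct $\Pi$ as in Step 3, with marking probability $m^{-1-\gamma}$. With probability at least $1-\exp(-c_0^{-1-\gamma})-o(1)$, a complete bump lies in $[0,1]$. In that case
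$$\|h\|\ge c(m/n)^{s+1/2}\ge c'n^{-1/\nu_4}.$$

The unconditional law is again stationary with quantile zero. Deleting the marks in $[l-2m,l+m]$ makes the observations up to $l$ independent of the later ones. It alters the series with probability $O(m^{-\gamma})$. The mixing coefficients are therefore $O(m^{-\gamma})$, and they vanish beyond lag $3m$. So the mixture is a null law, and a small $c_0$ completes the proof. ∎

The next result simulates a tilted law from a single normal observation.

**Proposition 2.** *For each $\epsilon\in(0,1/2]$ there are $c,C>0$ with the following property. Let $Z_1,\dots,Z_k$ be independent centered variables on $(\Omega,P)$ with $|Z_j|\le b\le c$. Put $dP_\theta=\prod_j(1+\theta Z_j)\,dP$. There is a Markov kernel from $\mathbb R$ to $\Omega$ that, for every $|\theta|\le c/b$, maps $N(\theta,1)$ to $P_\theta$ with total variation error at most*
$$P_\theta\Big(\sum_jZ_j^2>1-\epsilon\Big)+Ce^{-c/b^2}.$$

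*Proof.* For real vectors $z$, define the real polynomial
$$\mathsf H(z,y)=\int\prod_j\{1+z_j(y+\mathrm ix)\}\,\phi(x)\,dx,$$
and put $z_j^\theta=z_j/(1+\theta z_j)$. Every positive power of a standard complex normal variable has mean zero. This and direct factorization give
$$\int\mathsf H(z,y)\phi(y-\theta)\,dy=\prod_j(1+\theta z_j),\qquad\mathsf H(z,y)=\mathsf H(z^\theta,y-\theta)\prod_j(1+\theta z_j).\tag{10}$$

We claim that if $|z|^2\le1-\epsilon/2$ and $\max_j|z_j|\le2b$, then
$$\int\mathsf H(z,y)^-\phi(y)\,dy\le Ce^{-c/b^2}.\tag{11}$$
By Cauchy's theorem, for every real $a$,
$$\phi(y)\mathsf H(z,y)=\frac1{2\pi}\int e^{\zeta^2/2-\zeta y}\prod_j(1+\zeta z_j)\,dx,\qquad\zeta=a+\mathrm ix .$$
Let $S=\sum_jz_j$. We have $|1+\zeta z_j|^2\le\exp(2az_j+|\zeta|^2z_j^2)$. The choice $a=(y-S)/2$ therefore gives $|\phi(y)\mathsf H(z,y)|\le Ce^{-(y-S)^2/4}$. For (11), it now suffices to show that $\mathsf H(z,y)>0$ when $|y-S|\le c/b$.

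The function $a\mapsto a+\sum_jz_j^a$ equals $S$ at zero. Its derivative $1-|z^a|^2$ is at least $\epsilon/4$ for $|a|\le c'/b$. So we can choose $a$ in this range with $a+\sum_jz_j^a=y$. The integrand is then a positive multiple of
$$\phi(x)\prod_j(1+\mathrm ixz_j^a)e^{-\mathrm ixz_j^a}.$$
The product has modulus between 1 and $e^{(1-\epsilon/4)x^2/2}$, and its argument is at most $Cb|x|^3$ in absolute value. Its real part is thus at least $1-Cb^2x^6e^{(1-\epsilon/4)x^2/2}$. The integral is positive for small $b$, which proves (11).

Now put $\tilde Z_j=Z_jI\{\sum_{i<j}Z_i^2\le1-\epsilon\}$. These are martingale differences, so the signed measure $\mathsf H(\tilde Z,y)\,dP$ has mass one for every $y$. Let the kernel be its normalized positive part. The two differ in total variation by at most $\mathbb E_P\mathsf H(\tilde Z,y)^-$.

Apply the second identity in (10), and then (11) with $z=\tilde Z^\theta$. The average of this difference over $y\sim N(\theta,1)$ is at most $Ce^{-c/b^2}$. By the first identity, the signed measures average to $\prod_j(1+\theta\tilde Z_j)\,dP$. This probability measure agrees with $P_\theta$ on $\{\sum_jZ_j^2\le1-\epsilon\}$, which completes the proof. ∎

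**Proof of Theorem 2.** Choose $\epsilon\le1/2$ with $w\le(1-\epsilon)v$. We fix a small $q$, then a small $p$, and put $\ell=\lceil p^{-2}\rceil$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $p$ and $q$, while $C$ does not. Use $K=\lfloor n/\log^2n\rfloor$ equal bins, and let $\bar h_i$ be the average of $h$ over the bin containing $t_i$.

*Step 1: the null law.* Under $P_0$, draw the following independently.

- A set of cuts. Time 1 is a cut, and each later time is a cut with probability $p$.
- A copy $e^{(a)}$ of the whole array $e^0$ for each $a\le n$.
- A Bernoulli($q$) variable $R_i$ and a copy $e_i^\dagger$ of $e_i^0$ for each $i$.

Let $i^*$ be the last cut at or before $i$. Put $X_i=e_i^\dagger$ if $R_i=1$, and $X_i=e_i^{(i^*)}$ otherwise. Let $\mathcal G$ be generated by the cuts and the $R_i$. With $\kappa=f/\sigma^2$, define
$$Z_a=\sum_{j:\,j^*=a,\ j<a+\ell}\kappa(t_j)\psi(e_j^{(a)}),\qquad Z_i'=\frac{d_iR_i\psi(e_i^\dagger)}{q\alpha(1-\alpha)},$$
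where $d_i=f(t_i)-\mathbb E_0[\psi(X_i)Z_{i^*}]$. Given $\mathcal G$, the variables $Z_a$ and $Z_i'$ are independent, centered and $O(1)$. By construction,
$$\mathbb E_0[\psi(X_i)(Z_{i^*}+Z_i')]=f(t_i).\tag{12}$$

Write $\Gamma_{ij}=\operatorname{cov}(\psi(e_i^0),\psi(e_j^0))$, and let $I_b$ be the set of indices in bin $b$. Then
$$\mathbb E_0[\psi(X_i)Z_{i^*}]=(1-q)\sum_j\kappa(t_j)\Gamma_{ij}\,\mathbb P(i^*=j^*>j-\ell),$$
$$\sum_{a\in I_b}\mathbb E_0Z_a^2=\sum_{i\in I_b}\sum_j\kappa(t_i)\kappa(t_j)\Gamma_{ij}\,\mathbb P(i^*=j^*>\max(i,j)-\ell)+O(1).$$
Both probabilities are at least $(1-p)^{|i-j|}-(1-p)^\ell$. Also $|\Gamma_{ij}|\le C(1+|i-j|)^{-\gamma}$ with $\gamma>1$. For small $p$, condition (A4) therefore gives $|d_i|\le Cq$ when $\log n\le i\le n-\log n$, and $|d_i|\le C$ otherwise. It also gives
$$\sum_{a\in I_b}\mathbb E_0(Z_a^2+Z_a'^2)\le(1+Cq)\,\frac nK\,v(b/K)^{-2}.\tag{13}$$

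*Step 2: the alternatives.* Define
$$dP_h^\circ=\prod_a(1+\bar h_aZ_a)(1+\bar h_aZ_a')\,dP_0 .$$
This does not change the law of $\mathcal G$. Conditioning on $\mathcal G$ shows that
$$P_h^\circ(X_i\le x)=\mathbb P(e_i^0\le x)+\mathbb E_0\big[I\{X_i\le x\}(\bar h_{i^*}Z_{i^*}+\bar h_iZ_i')\big].$$
Take $x=h(t_i)$. Replacing $\bar h_{i^*}$ and $\bar h_i$ by $h(t_i)$ costs $O(K^{-s})$, since $\mathbb E(i-i^*)\le1/p$. Replacing the indicator by $\alpha-\psi(X_i)$ costs $O(\delta_n^2)$. By (12) the linear terms cancel, and
$$P_h^\circ(X_i\le h(t_i))=\alpha+O(\delta_n^2+K^{-s}).$$

Add $c_iR_i\psi(e_i^\dagger)$ to the factor $1+\bar h_iZ_i'$. This changes the last probability by $-c_iq\{\alpha(1-\alpha)+o(1)\}$ and changes no other marginal. Choose $c_i=O(\delta_n^2+K^{-s})$ so that the probability is exactly $\alpha$, and call the resulting law $P_h$.

Its quantile curve is $h$. Its Kullback–Leibler divergence from $P_h^\circ$ is $O(\sum_ic_i^2)=o(1)$, because $s>1/2$ and $n\delta_n^4\to0$.

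*Step 3: $P_h$ belongs to $\mathcal N_n(\eta)$.* On a window of fixed length, the likelihood ratio of $P_h$ to $P_0$ is $1+o(1)$ uniformly. Together with the Lipschitz density, this gives (A2) and (A3). It also gives the window condition, since a short window is unlikely to contain a cut or a replacement.

For (A1), fix thresholds and events $E$, $E'$ as in Section 2.2. Remove the tilts of the at most two copies $e^{(a)}$ whose segments contain $l$ and $l+k$. This changes the law by $o(1)$. The conditional covariance of $I_E$ and $I_{E'}$ given $\mathcal G$ is then bounded by $\vartheta_0(k)$, the coefficient of $e^0$. Their conditional means depend on disjoint sets of cuts and replacements, so they are independent. Hence $\vartheta(k)\le\vartheta_0(k)+o(1)$.

Next, suppose that both halves of $(l,l+k]$ contain a cut. Then $E$ and $E'$ are conditionally independent under $P_h$, and their conditional probabilities depend on $\mathcal G$ only through opposite sides of the midpoint. Hence also $\vartheta(k)\le C(1-p)^{\lfloor k/2\rfloor}$. Using the first bound for bounded $k$ and the second for large $k$ gives (A1), with twice the constant of $e^0$.

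At each fixed nonzero lag, the covariance of the error signs is $(1-q)^2(1-p)^{|i-j|}\Gamma_{ij}+o(1)$. With (A1), this gives (A4) for small $p$ and $q$.

*Step 4: the kernel.* In (4), the variables $K\int_{\text{bin }b}dY$ are independent and normal. Their means are the bin averages of $h$, and their variances are $\varsigma_b^2=(K/n)\{w(b/K)^2+o(1)\}$.

Draw $\mathcal G$. In each bin, apply Proposition 2 conditionally on $\mathcal G$ to the variables $\varsigma_bZ_a$ and $\varsigma_bZ_a'$, $a\in I_b$. Take $\theta$ to be the bin average of $h$ divided by $\varsigma_b$. These variables are $O(1/\log n)$, and their products with $\theta$ are $O(\delta_n)$.

For small $q$, (13) shows that their sum of squares has mean at most $1-5\epsilon/4$ under $P_h^\circ$. Under that law the pairs $(Z_a,Z_a')$ are $\ell$-dependent. By Hoeffding's inequality, the sum exceeds $1-\epsilon$ with probability $O(e^{-c\log^2n})$, where $c$ may depend on $p$ and $q$. Summing the errors over the bins shows that the output is within $o(1)$ of $P_h^\circ$, and hence of $P_h$. ∎

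For Theorem 3, note that $W\asymp n^{2/(4s+1)}$, $n\rho^2\asymp W^{1/2}$ and $W/N=O(n^{-1/36})$. Put $a_s=8s^2/\{\pi(2s+1)(4s+1)\}$.

**Lemma 3.** *There is a circulant matrix $M^0$ with diagonal entries $O(W/N)$ such that $|M-M^0|_F\le4s^{1/2}$. Moreover,*
$$\sum_{j\ne k}M_{jk}^2\,v^2(j/N)\,v^2(k/N)\sim a_sW\int_0^1v^4 .$$

*Proof.* Define $M^0$ in the same way as $M$, using cyclic differences. Then $M=F(R)$ and $M^0=F(R^0)$, where $R=(I+(N/W)^{2s}D^\top D)^{-1}$, $R^0$ is its cyclic version, and $F(x)=(2-1/x)^+$. The matrix $R-R^0$ has rank at most $s$ and norm at most one. The function $F$ is 4-Lipschitz, and this carries over to symmetric matrices in the Frobenius norm. This proves the bound on $|M-M^0|_F$.

The eigenvalues of $M^0$ are $m_k=(1-|2N\sin(\pi k/N)/W|^{2s})^+$. Hence its diagonal entries are $O(W/N)$, and
$$|M^0|_F^2\sim\frac W\pi\int_0^1(1-x^{2s})^2\,dx=a_sW .$$
By Parseval's identity,
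$$\sum_{j,k}(M^0_{jk})^2\,|1-e^{2\pi\mathrm i(j-k)/N}|^2=\sum_k(m_{k+1}-m_k)^2=O(1/W).$$
The squared entries thus concentrate at cyclic distance $o(N)$ from the diagonal. The diagonal itself contributes $O(W^2/N)=o(W)$. The continuity of $v$ completes the proof. ∎

**Proof of Theorem 3.** (i) By Proposition 1, the clipped product test has size $o(1)$, and it has power $1-o(1)$ when $\|h\|\ge\rho\log n$. It remains to study $\mathcal T$ along arbitrary sequences with $h=0$ or $\rho\le\|h\|\le\rho\log n$.

Interpolation gives $\|h'\|\le C\|h\|^{1-1/s}\le CW\|h\|$. Hence $\|h\|_\infty^2\le CW\|h\|^2=o(n^{-1/2})$.

By (A3), $\mathbb E\hat f=f+o(1)$ uniformly. By (A1) and Chebyshev's inequality, $\|\hat f-\mathbb E\hat f\|_\infty=O_{\mathbb P}(n^{-3/8}\log n)$. By (5), there are independent copies $\xi_j^*$ with
$$\sum_j\mathbb E|\xi_j-\xi_j^*|\le CN\ell^{1/2}r^{-\gamma}=o(N^{-1/2}).$$
Also $\mathbb E|\xi|^2\le C(N+n\|h\|^2)=O(N)$. Thus $y_j^*=\xi_j^*/\mathbb E\hat f(j/N)$ satisfies $|y-y^*|=o_{\mathbb P}(N^{-1/2})$. Replacing $y$ by $y^*$ changes the numerator and the denominator of $\mathcal T$ by $o_{\mathbb P}(1)$.

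Write $y^*=\mu+\zeta$ with $\mu=\mathbb Ey^*$. The covariances of the $\psi(X_i)$ and those of the $\psi(e_i)$ differ by at most $C\min(\|h\|_\infty,|i-j|^{-\gamma})$. So (A4) gives $\operatorname{var}\zeta_j=v^2(j/N)+o(1)$. By Lemma 1(c), the $\zeta_j^2$ are uniformly integrable.

Theorem 5.2 of de Jong (1987) implies that a quadratic form in such independent variables is asymptotically normal if its matrix has zero diagonal, bounded operator norm and diverging Frobenius norm. By Lemma 3,
$$\sum_{j\ne k}M_{jk}\zeta_j\zeta_k\Big/\varsigma\Rightarrow N(0,1),\qquad\varsigma^2=2a_sW\int_0^1v^4 .$$
Moreover, $2\sum_{j\ne k}M_{jk}^2\zeta_j^2\zeta_k^2/\varsigma^2\to1$ in probability. Indeed, uniform integrability permits truncation of the $\zeta_j^2$. The truncated sum has variance $O(W)$, because $\sum_kM_{jk}^2\le1$.

Let $\bar h$ be the vector of cell averages of $h$. By (A3) and the bound on $\|h'\|$,
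$$|\mu-\ell^{1/2}\bar h|^2=o(n\|h\|^2),\qquad|\mu|^2\sim n\|h\|^2,\qquad\max_j\mu_j^2\le C(W/N)|\mu|^2 .$$
Since $|\mu|^2\le CW^{1/2}\log^2n$, the cross term in the numerator is $O_{\mathbb P}(|\mu|)=o_{\mathbb P}(\varsigma)$. In addition,
$$\sum_{j,k}M_{jk}^2\mu_j^2(\zeta_k^2+\mu_k^2)=O_{\mathbb P}\big(|\mu|^2+(W/N)|\mu|^4\big)=o_{\mathbb P}(W).$$
The denominator of $\mathcal T$ is therefore $\varsigma\{1+o_{\mathbb P}(1)\}$.

Each entry of $N^sD\bar h$ is an average of $h^{(s)}$ against a B-spline, and the translates of a cardinal B-spline sum to one. Jensen's inequality gives $|N^sD\bar h|^2\le NL^2$. By Lemma 3, $\sum_jM_{jj}\mu_j^2=o(|\mu|^2)$. Since $M\succeq I-(N/W)^{2s}D^\top D$, under $H_a$ we have
$$\sum_{j\ne k}M_{jk}\mu_j\mu_k\ge\{1-o(1)\}\,n\|h\|^2-\frac{nL^2}{W^{2s}}\ge\{1-o(1)\}\frac{4s}{4s+1}\,n\rho^2=\{\Delta-o(1)\}\,\varsigma .$$
Under $H_0$, $\mu=0$. This proves (i).

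(ii) Take a smooth $w$ with $0<w<v$, and constants $\lambda'>\lambda$ and $L'<L$. Define $\rho'$ and $W$ from $\lambda'$ and $L'$, and put $m_k=(1-|2\pi k/W|^{2s})^+$ for $k\in\mathbb Z$.

Let $\zeta(t)$ be the centered stationary periodic Gaussian process with covariance $a\sum_km_ke^{2\pi\mathrm ikt}$, where $a=\rho'^2/(\sum_km_k\int w^4)$. Use the prior $h=w^2\zeta$. Riemann sums give
$$\sum_km_k\sim\frac{2sW}{\pi(2s+1)},\qquad\sum_k(2\pi k)^{2s}m_k\sim\frac{W^{2s}}{4s+1}\sum_km_k,\qquad\sum_km_k^2\sim a_sW .$$
The variables $\|w^2\zeta\|^2$ and $\|w^2\zeta^{(s)}\|^2$ have relative variance $O(1/W)$. The other terms in Leibniz's formula for $h^{(s)}$ have norm $O_{\mathbb P}(1/W)$. Hence $\|h\|/\rho'\to1$ and $\|h^{(s)}\|\to L'$ in probability.

With probability tending to one, $h$ therefore belongs to $H_a$. By interpolation, it then also lies in $\Sigma(1,CL)$ and satisfies $\|h\|_\infty\le Cn^{-1/3}$.

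Under this prior, $n^{1/2}dY/w$ in (4) is centered Gaussian with covariance operator $I+\mathcal B$, where $\mathcal B$ has kernel
$$na\,w(t)w(t')\sum_km_ke^{2\pi\mathrm ik(t-t')}.$$
The operator norm of $\mathcal B$ is $O(W^{-1/2})$. As in Lemma 3,
$$\tfrac12\operatorname{tr}\mathcal B^2\sim\tfrac12n^2a^2a_sW\int w^4\to\Delta'^2,$$
where $\Delta'$ is $\Delta$ with $(\lambda',L',w)$ in place of $(\lambda,L,v)$. Diagonalizing $\mathcal B$ shows that the log likelihood ratio tends to $N(-\Delta'^2/2,\Delta'^2)$ under $h=0$. By the Neyman–Pearson lemma, a test in (4) of size $\beta+o(1)$ has average power at most $\Phi(\Delta'-z_{1-\beta})+o(1)$.

Composing a test of the time series with the kernel of Theorem 2 produces a test in (4). The same bound therefore holds for the minimal power over $\mathcal N_n(\eta)$, for every fixed $\eta>0$. Finally, let $\eta\to0$ and $(\lambda',L',w)\to(\lambda,L,v)$ sufficiently slowly with $n$. ∎
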